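# A boundary effect in the Le Cam deficiency of discretely observed multivariate Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-dimensional Lévy process is sampled with mesh $\Delta$ up to time $T$. We ask when the sample is as informative, for all bounded losses, as the unobserved jumps with sizes in a box $\mathbb D$ away from the origin. On $\mathbb D$, the Lévy density $f$ lies in a ball of $\mathcal W^{k,2}$, $k\in\mathbb N$, and is bounded above and away from zero. Drift, covariance and $f$ outside $\mathbb D$ are unknown, subject to bounds on the first two and on the $L^1$- and $L^2$-norms of $|x|f(x)$. For fixed $A$, large $T$ and $T^{-A}\le\Delta\le1$, we prove that the Le Cam deficiency has the exact order
$$\min\Big\{1,\ \big(T^{\frac{d+1}{2k+d-1}}\Delta\log T\big)^{1/2}+T^{\frac{d+4}{4k+2d}}\Delta\Big\}.$$
The first summand comes from the boundary of $\mathbb D$ and determines the order whenever $d\ge2$. Apart from its logarithm, it persists in a submodel in which only $f_{|\mathbb D}$ is unknown. In this class, the sampling condition $T\Delta=O(1)$ of Ueltzhöfer and Klüppelberg is stronger than a vanishing deficiency requires if $k\ge2$, and too weak if $k=1$.

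**Keywords:** Lévy density, high-frequency data, Le Cam deficiency, asymptotic equivalence, lower bound

**AMS Subject Classification:** 60G51, 62B15, 62G07, 62G20

## 1. Introduction

### 1.1. *Lévy processes*

When a process is recorded on a time grid, each jump is mixed with drift, Brownian motion and other jumps. High-frequency methods nevertheless treat large increments as if they were jumps. We determine how much information the increments lack.

Let $X$ be a $d$-dimensional Lévy process whose jump part has finite variation and a Lévy density $f$. Then $E e^{i\langle u,X_t\rangle}=e^{t\psi(u)}$ with
$$\psi(u)=i\langle b,u\rangle-\tfrac12\langle u,\Sigma u\rangle+\int(e^{i\langle u,x\rangle}-1)f(x)\,dx,\tag{1}$$
and we write $\theta=(b,\Sigma,f)$. Let $\mathbb D$ be a compact set not containing the origin. The jump sizes in $\mathbb D$ that occur up to time $T$ form a Poisson process with intensity $Tf_{|\mathbb D}$. The rest of the path is independent of them, and its law does not involve $f_{|\mathbb D}$ (Sato 1999, Theorem 19.2). These jumps are therefore the benchmark for inference on $f_{|\mathbb D}$.

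### 1.2. *Methodology*

Figueroa-López and Houdré (2006) proved oracle inequalities for penalised projection estimators based on the jumps. Ueltzhöfer and Klüppelberg (2011) gave multivariate counterparts for a grid of mesh $\Delta$ under the condition $T\Delta=O(1)$. They obtained the rate $T^{-2k/(2k+d)}$ for $f\in\mathcal W^{k,2}(\mathbb D)$ with $k>d/4$. A feature of their setting is that no smoothness is assumed beyond $\mathbb D$.

The strongest extension of this approach would carry *every* procedure for the jumps over to the increments, for every bounded loss. This is possible precisely when Le Cam's deficiency vanishes. Under the assumptions of Section 2, we find the order of the deficiency and hence the exact sampling condition. For $d\ge2$ it reads
$$T^{(d+1)/(2k+d-1)}\,\Delta\log T\to0 .$$
The lower bound behind it uses only perturbations of $f$ near one face of $\mathbb D$.

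The closest earlier work is Mariucci (2016). For univariate pure jump processes, she proves that discrete and continuous observations are asymptotically equivalent to Gaussian white noise. Her conditions are sufficient ones, and her bound for discrete data contains a multiple of $\sqrt{T\Delta}$. She admits some processes of infinite variation, which we do not. On the other hand, we allow any dimension, an unknown Brownian part and an unknown rough density outside $\mathbb D$, and our bounds match.

Estimation from discrete data is studied by Figueroa-López (2009), Kappus and Reiß (2010), Comte and Genon-Catalot (2011), Duval (2013), Coca (2018), Duval and Mariucci (2021) and, in several dimensions, Steffen (2023). Several of these papers allow $T\Delta\to\infty$. They concern particular losses, and Section 4 shows that the usual estimation rate can be attained while the deficiency tends to one. To our knowledge, the boundary term of the deficiency is new.

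Our lower bounds compare Bayes risks in a problem that counts wrongly guessed bits, following Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018). The latter also use non-uniform priors. We combine this with moment matching, familiar from Lepski, Nemirovski and Spokoiny (1999). The upper bound draws on localisation by sample splitting (Nussbaum 1996), on the generation of pseudo-observations (Low and Zhou 2007; Axelrod et al. 2022), and on minimum distance fitting of characteristic functions (Neumann and Reiß 2009).

Section 2 defines the experiments and describes our randomisation. Section 3 states the results, and Section 4 discusses examples. The proofs are collected in the appendix.

## 2. Comparison of increments and jumps

### 2.1. *The statistical problem*

We observe the $T/\Delta\in\mathbb N$ increments $X_{j\Delta}-X_{(j-1)\Delta}$, whose common law is denoted by $P_\theta$. The domain $\mathbb D$ is a compact $d$-dimensional interval (a *box*) with non-empty interior and $0\notin\mathbb D$. Fix $k\in\mathbb N$, $0<a_0<a_1$, $a_2>0$ and $L<\infty$. Let $\Theta$ be the set of triplets satisfying the following two assumptions.

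**Assumption 2.1** (nuisance parameters): *We have*
$$|b|\le L,\qquad\|\Sigma\|\le L,\qquad\int|x|f(x)\,dx\le L,\qquad\int|x|^2f(x)^2\,dx\le L^2 .$$

**Assumption 2.2** (regularity on the domain): *We have $a_0\le f\le a_1$ on $\mathbb D$. Moreover, $f_{|\mathbb D}\in\mathcal W^{k,2}(\mathbb D)$ and*
$$|f|^2_{\mathcal W^{k,2}(\mathbb D)}:=\sum_{|\alpha|=k}\|\partial^\alpha f\|^2_{L^2(\mathbb D)}\le a_2^2 .$$

To exclude degenerate classes, fix $\sigma>0$ and a box $\mathbb D^+\not\ni0$ whose interior contains $\mathbb D$. We take $L$ so large that Assumption 2.1 holds for $(0,\sigma^2I,f)$ whenever $0\le f\le2a_1\mathbf 1_{\mathbb D^+}$.

With $a:=(a_0+a_1)/2$, we also consider the submodel
$$\Theta_0:=\{(0,\sigma^2I,f)\in\Theta:\ f=a\mathbf 1_{\mathbb D^+}\text{ outside }\mathbb D\},$$
in which only $f_{|\mathbb D}$ is unknown.

### 2.2. *Deficiency*

Let $\operatorname{Poi}(g)$ be the law of a Poisson process on $\mathbb D$ with intensity $g$. The *deficiency* of the increments relative to the jumps is
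$$\delta(T,\Delta):=\inf_{\mathcal K}\sup_{\theta\in\Theta}\big\|\mathcal KP_\theta^{\otimes T/\Delta}-\operatorname{Poi}(Tf)\big\|_{TV}\in[0,1],\tag{2}$$
where $\mathcal K$ ranges over all Markov kernels. For a loss with values in $[0,1]$, any procedure for the jumps can be imitated from the increments with an excess risk of at most $\delta(T,\Delta)+\varepsilon$, for every $\varepsilon>0$.

We write $\delta_0(T,\Delta)$ if $\Theta$ is replaced by $\Theta_0$. In that submodel the whole path can be simulated from the jumps in $\mathbb D$. Hence $\delta_0$ is the two-sided Le Cam distance between discrete and continuous observation.

### 2.3. *Simulating the jumps*

The kernel that attains the order of (2) has three ingredients.

1. After adding a little Gaussian noise, we keep the increments that lie in $\mathbb D$ at a distance of at least $C\sqrt{\Delta\log(1/\Delta)}$ from its boundary. We stretch this smaller box onto $\mathbb D$.
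2. With a pilot estimate of the whole triplet, we correct the intensity by deleting some points and adding others.
3. The corrected points do not identify the nuisance parameters, so two halves of the sample cannot simply exchange roles. We therefore correct one half by means of the other, and then treat the pilot half recursively.

The kernel depends on $k$ and on the constants of the class. It is not meant as a practical algorithm.

## 3. Deficiency bounds and critical mesh sizes

### 3.1. *Unknown nuisance parameters*

Put
$$p_1:=\frac{d+1}{2k+d-1},\qquad p_2:=\frac{d+4}{4k+2d},\qquad r(T,\Delta):=\sqrt{T^{p_1}\Delta\log T}+T^{p_2}\Delta .$$
Both exponents are at most one. The difference $p_1-p_2$ has the sign of $2k(d-2)+d^2-d+4$. Thus $p_2>p_1$ only if $d=1$ and $k\ge3$.

**Theorem 3.1** (exact order of the deficiency): *In the setting of Section 2.1, for every $A>0$ there are $c,C,T_0\in(0,\infty)$ such that*
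$$c\min\{1,r(T,\Delta)\}\le\delta(T,\Delta)\le C\min\{1,r(T,\Delta)\}\tag{3}$$
*for all $T\ge T_0$ and $T^{-A}\le\Delta\le1$.*

The lower bound is proved in Appendices A.1–A.3 and the upper bound in Appendices A.4–A.6. The lower bound uses only sums of a known Brownian motion and a compound Poisson process with bounded Lévy density.

The following heuristic explains the exponents. The whole Sobolev norm can be spent near one face of $\mathbb D$. There it accommodates about $J^{d-1}$ barely detectable bumps of side $1/J$, where $J=T^{1/(2k+d-1)}$. Brownian motion and the unknown jumps outside $\mathbb D$ hide a layer of width $w\asymp\sqrt{\Delta\log T}$. Each bump loses the fraction $wJ$ of its information, and these losses accumulate to $wJ\cdot J^{(d-1)/2}$. In the interior there are $m^d$ bumps, where $m=T^{1/(2k+d)}$. Each loses the fraction $\Delta m^2$, which gives the second term of $r$.

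**Corollary 3.2** (critical mesh): *Let $T_n\to\infty$ and $\Delta_n\le1$.*

(a) *If $d\ge2$ or $k\le2$, then $\delta(T_n,\Delta_n)\to0$ if, and only if, $T_n^{p_1}\Delta_n\log T_n\to0$.*

(b) *If $d=1$ and $k\ge3$, then $\delta(T_n,\Delta_n)\to0$ if, and only if, $T_n^{5/(4k+2)}\Delta_n\to0$.*

(c) *If $d\ge2$ and $T_n^{p_1}\Delta_n\log T_n\to\infty$, then $\delta(T_n,\Delta_n)\to1$.*

**Remark 1:** Suppose that $T_n\to\infty$, $\Delta_n\ge T_n^{-A}$ and $T_n^{2/(2k+d-1)}\Delta_n\log T_n\to0$. Then our pilot estimator satisfies $\|\hat f-f\|^2_{L^2(\mathbb D)}=O_P(T_n^{-2k/(2k+d)})$ uniformly on $\Theta$. For $d\ge2$, this condition is compatible with the one in (c).

### 3.2. *Known nuisance parameters*

The powers of $T$ in (3) do not come from ignorance of the nuisance parameters.

**Theorem 3.3** (lower bound in the submodel): *For every $A>0$ there are $c,T_0\in(0,\infty)$ such that*
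$$\delta_0(T,\Delta)\ge c\min\big\{1,\ \sqrt{T^{p_1}\Delta}+T^{p_2}\Delta\big\}\tag{4}$$
*for all $T\ge T_0$ and $T^{-A}\le\Delta\le1$.*

Since $\delta_0\le\delta$, this determines $\delta_0$ up to a factor $\sqrt{\log T}$. We leave open whether that factor is needed in the submodel. It does not affect the critical exponent.

**Corollary 3.4** (asymptotic equivalence): *Let $T_n\to\infty$ and $\Delta_n\asymp T_n^{-p}$ with $p>0$. Over $\Theta_0$, discrete and continuous observation are asymptotically equivalent if, and only if, $p>p_*:=\max\{p_1,p_2\}$.*

Theorem 3.3 is proved in Appendix A.3. The corollaries and Remark 1 are proved in Appendix A.7.

## 4. Examples

Table 1 lists the critical exponent. The condition $T\Delta=O(1)$ corresponds to the value one.

*Table 1. The exponent $p_*$. Entries marked † come from the interior term, the others from the boundary term.*

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
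|---|---|---|---|---|
| $d=1$ | 1 | 1/2 | 5/14 † | 5/18 † |
| $d=2$ | 1 | 3/5 | 3/7 | 1/3 |
| $d=3$ | 1 | 2/3 | 1/2 | 2/5 |

(i) Ueltzhöfer and Klüppelberg (2011) simulate compound Poisson, gamma and bilateral gamma processes, partly with Brownian motion added. For suitable constants these belong to $\Theta$ on every compact interval away from zero on which $f>0$. For their choice $d=1$, $k=3$, the deficiency vanishes exactly when $\Delta=o(T^{-5/14})$.

(ii) Let $k=1$, $d\le3$ and $\Delta\asymp1/T$, which their Theorem 3.7 allows. The deficiency stays bounded away from zero, and it tends to one for $d\in\{2,3\}$. Under their sampling condition, therefore, not all results for the jumps carry over.

(iii) Let $d=k=2$ and $\Delta\asymp T^{-1/2}$. By Remark 1, the squared estimation error is $O_P(T^{-2/3})$, the usual rate for observed jumps. Nevertheless $\delta\to1$.

## Appendix A. Proofs

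Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $A$ and the quantities fixed in Section 2.1. We may assume $A\ge2$, and $T$ is large throughout. Auxiliary notation from A.1–A.3 is not carried over to A.4–A.6.

### A.1. *A lower bound for products of Poisson experiments*

**Lemma A.1** (accumulation of small losses): *Let $\lambda$ be a finite measure on a Euclidean space, and let $v$ satisfy $|v|\le1/2$ and $\int v^2d\lambda\le1$. For $\iota\in\{0,1\}^N$, the full experiment consists of $N$ independent Poisson processes with intensities $(1+\iota_iv)\lambda$. The reduced experiment arises in one of two ways:*

(i) *all points in a set $\mathbb L$ are deleted, and $\rho:=\int_{\mathbb L}v^2d\lambda$;*

(ii) *each point is replaced by its image under a measurable map $\pi$, and $\rho:=\int(v-E_\lambda[v\,|\,\pi])^2d\lambda$.*

*If $\rho>0$, the deficiency of the reduced experiment relative to the full one is at least*
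$$\max\big\{c\min(1,\rho\sqrt N),\ 1-C/(N\rho^2)\big\},$$
*where $c,C>0$ are absolute constants.*

*Proof.* A reduced coordinate is a Poisson process with intensity $(1+\iota_iv')\lambda'$. In case (i), $\lambda'$ and $v'$ are the restrictions of $\lambda$ and $v$. In case (ii), they are the image measure and the conditional expectation. In both cases $\int v^2d\lambda-\int v'^2d\lambda'=\rho$, and $\int g(v')d\lambda'\le\int g(v)d\lambda$ for every convex $g\ge0$.

Let $\Lambda$ and $\Lambda'$ be the likelihood ratios of one full and one reduced coordinate. Taking expectations under $\iota_i=0$, we have
$$E\Lambda^j=\exp\int g_j(v)\,d\lambda,\qquad g_j(v):=(1+v)^j-1-jv,$$
and likewise for $\Lambda'$. Here $g_2(v)=v^2$, and both $g_5(v)$ and $34v^2-g_5(v)$ are convex and non-negative on $[-1/2,1/2]$. Hence
$$\rho\le E\Lambda^2-E\Lambda'^2\le C\rho,\qquad0\le E\Lambda^5-E\Lambda'^5\le C\rho .$$

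Put $H(t):=E(\Lambda-t)_+-E(\Lambda'-t)_+$, which is non-negative by Jensen's inequality. We have $j(j-1)\int_0^\infty t^{j-2}H(t)\,dt=E\Lambda^j-E\Lambda'^j$. By the Cauchy–Schwarz inequality,
$$\frac{\rho^2}4\le\int_0^\infty(1+t)^3H(t)\,dt\int_0^\infty\frac{H(t)}{(1+t)^3}\,dt\le C\rho\,\sup_{t>0}\frac{H(t)}{1+t}.$$
So there is $t>0$ with $H(t)/(1+t)\ge c\rho$.

Let the $\iota_i$ be independent with $P(\iota_i=0)=t/(1+t)$. The Bayes error for guessing $\iota_i$ in the full experiment is $p=E\min(\Lambda,t)/(1+t)$. The corresponding error $p'$ in the reduced experiment satisfies $p'-p=H(t)/(1+t)\ge c\rho$.

In the full experiment, the coordinatewise Bayes rule makes $\operatorname{Bin}(N,p)$ errors. In the reduced experiment, the $\iota_i$ are independent given the data and any auxiliary randomisation. The number of errors of any rule is therefore stochastically at least $\operatorname{Bin}(N,p')$. Consequently, for every $s$, the deficiency is at least
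$$D(s):=P(\operatorname{Bin}(N,p')>s)-P(\operatorname{Bin}(N,p)>s).$$
For $s=N(p+p')/2$, Chebyshev's inequality gives $D(s)\ge1-2/(N(p'-p)^2)$.

For the other bound, let $p'':=\min(p',p+N^{-1/2})$. Let $I$ be the set of integers within $2\sqrt N$ of $(N-1)p$, so that $\#I\le5\sqrt N$. Differentiating the binomial tail in its parameter and applying Chebyshev's inequality, we obtain
$$\sum_{s\in I}D(s)\ge N\int_p^{p''}P(\operatorname{Bin}(N-1,y)\in I)\,dy\ge\tfrac34N(p''-p).$$
Thus $D(s)\ge\frac3{20}\min\{1,\sqrt N(p'-p)\}$ for some $s$. ∎

### A.2. *Proof of the lower bound in Theorem 3.1*

The term $T^{p_2}\Delta$ is covered by Theorem 3.3, since $\delta\ge\delta_0$. Here we treat the first term of $r$.

*Bumps along a face.* Let $\{x_1=x_1^0\}$ contain the lower face of $\mathbb D$ in the first coordinate, and put $J:=T^{1/(2k+d-1)}$. Choose $N\asymp J^{d-1}$ points $x^1,\dots,x^N$ on this face such that the cubes $x^i+J^{-1}[0,1)^d$ are disjoint subsets of $\mathbb D$.

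Fix $\zeta\in C_c^\infty((-1,1)\times(0,1)^{d-1})$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\frac12,\frac12]\times[\frac14,\frac34]^{d-1}$. For $\iota\in\{0,1\}^N$, set
$$v_i(x):=\varepsilon J^{1/2-k}\zeta(J(x-x^i))\mathbf 1_{\mathbb D}(x),\qquad f_\iota:=a\mathbf 1_{\mathbb D^+}\Big(1+\sum_i\iota_iv_i\Big).\tag{A1}$$
Then $|f_\iota|^2_{\mathcal W^{k,2}(\mathbb D)}\lesssim\varepsilon^2NJ^{1-d}\lesssim\varepsilon^2$ and $Ta\int v_i^2\asymp\varepsilon^2$. We fix $\varepsilon\le1/2$ so small that $(0,\sigma^2I,f_\iota)\in\Theta_0$ and $Ta\int v_i^2\le1$.

*Moment matching.* Let $P_j$ be the Legendre polynomials. For a bounded function $g$ on $[0,1]$, define
$$\tilde g(y):=\sum_{j<M}(2j+1)P_j(2y+1)\int_0^1g(z)P_j(2z+1)\,dz\qquad(-1\le y<0).$$
By orthogonality, $\tilde g$ and $g$ have the same moments of order less than $M$. Since $|P_j|\le1$ on $[-1,1]$ and $|P_j|\le6^j$ on $[1,3]$, we have $\|\tilde g\|_\infty\le M^26^M\|g\|_\infty\le24^M\|g\|_\infty$.

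With a constant $\varepsilon'>0$ to be chosen, put
$$M:=\Big\lfloor\frac{\log J}{2\log24}\Big\rfloor,\qquad w:=\min\Big\{\varepsilon'\sigma\sqrt{\Delta M},\frac1{2J}\Big\},\qquad\mathbb L:=\{x\in\mathbb D:x_1\le x_1^0+w\}.$$
Let $g_\iota:=(f_\iota-a)\mathbf 1_{\mathbb L}$. For fixed $x_2,\dots,x_d$, apply the above construction in the variable $(x_1-x_1^0)/w$. This gives a function $\tilde g_\iota$ that vanishes outside $\mathbb D^+\setminus\mathbb D$ and satisfies $|\tilde g_\iota|\le24^MaJ^{-1/2}\le a$. Define
$$f_\iota^\sharp:=f_\iota-\tilde g_\iota,\qquad f_\iota^\flat:=f_\iota-g_\iota .$$
Then $(0,\sigma^2I,f^\sharp_\iota)\in\Theta$, and $f^\sharp_\iota=f_\iota$ on $\mathbb D$. In $f_\iota^\flat$, the bumps have been erased on $\mathbb L$.

*The increments do not distinguish $f^\sharp_\iota$ from $f^\flat_\iota$.* Let $\gamma$ be the $N(0,\sigma^2\Delta I)$ density, and put $H:=f_\iota^\sharp-f_\iota^\flat$. The Hermite polynomial of degree $M$ has Gaussian $L^2$-norm $\sqrt{M!}$, so $\|\partial_1^M\gamma\|_1\le\sqrt{M!}\,(\sigma\sqrt\Delta)^{-M}$. Expand $\gamma(x-y)$ in $y_1$ about $x_1^0$. The terms of order less than $M$ integrate to zero against $H(y)$. Hence
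$$\|\gamma*H\|_1\le\|H\|_1\frac{w^M}{M!}\|\partial_1^M\gamma\|_1\lesssim(\varepsilon'\sqrt e)^M .$$
Since $M\asymp\log T$, we can fix $\varepsilon'$ such that this is $O(T^{-A-2})$.

The two Lévy densities have the same total mass $\lambda$. An increment has the density $e^{-\lambda\Delta}\sum_j\Delta^j\gamma*f^{*j}/j!$, and the two versions of $\gamma*f^{*j}$ differ in $L^1$ by at most $j\lambda^{j-1}\|\gamma*H\|_1$. The laws of one increment are thus within $\Delta\|\gamma*H\|_1$ of each other. Those of the whole sample are within $O(T^{-A-1})$.

*Conclusion.* Under $f^\flat_\iota$, the increments can be simulated from the jumps in the $N$ cubes with $\mathbb L$ removed, because everything else has a known law. Any kernel in (2) therefore yields a kernel for case (i) of Lemma A.1, with an additional error $O(T^{-A-1})$. Here
$$\rho=Ta\int_{\mathbb L}v_i^2\asymp TJ^{1-2k}\,wJ^{1-d}=wJ,\qquad N\rho^2\asymp\min\{T^{p_1}\Delta\log T,\ J^{d-1}\}.$$
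Since $\Delta\ge T^{-A}$, the additional error is negligible, and $\delta\gtrsim\min\{1,\sqrt{T^{p_1}\Delta\log T}\}$. The lemma also gives
$$\delta(T,\Delta)\ge1-\frac C{\min\{T^{p_1}\Delta\log T,\ J^{d-1}\}}-CT^{-A-1}.\tag{A2}$$
∎

### A.3. *Proof of Theorem 3.3*

Subdividing the grid cannot increase $\delta_0$. If $\Delta>T^{-p_*}$, we subdivide to a mesh in $[T^{-p_*}/2,T^{-p_*}]$, for which the right-hand side of (4) is still of order one. So assume $\Delta\le T^{-p_*}$.

With $J$ as in A.2, we then have $\sqrt\Delta J\le1$. Fix an integer $K$ so large that $T\Delta^K\le T^{-A-1}$ and $s:=\sigma\sqrt{\Delta/K}\le1/(8J)$.

We use two families $f_\iota=a\mathbf 1_{\mathbb D^+}(1+\sum_i\iota_iv_i)$. In each, the $v_i$ are supported in disjoint cells $S_i\subset\mathbb D^+$.

* The *boundary family* is (A1), with $S_i:=x^i+J^{-1}([-1,1)\times[0,1)^{d-1})$.
* For the *interior family*, put $m:=T^{1/(2k+d)}\le J$ and take $N\asymp m^d$ disjoint cubes $S_i=y^i+m^{-1}[0,1)^d\subset\mathbb D$. Set $v_i(x):=\varepsilon m^{-k}\zeta_0(m(x-y^i))$, where $\zeta_0\in C_c^\infty((0,1)^d)$, $0\le\zeta_0\le1$, and $\zeta_0(x)=x_1$ on $[\frac14,\frac34]^d$.

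For small $\varepsilon$, both families lie in $\Theta_0$ and satisfy $Ta\int v_i^2\le1$.

Suppose that, for every jump $Z$, we are told which cell contains it, if any, and the value of $Z+s\xi$. Here the $\xi$ are independent standard normal vectors. Assign independent uniform times to these points. In a sampling interval with $j\le K$ points, add them up and add an independent $N(0,(K-j)s^2I)$ vector. This reproduces the increments unless some interval contains more than $K$ jumps, which has probability $O(T\Delta^K)$.

The pairs $(Z,Z+s\xi)$ can in turn be simulated from the jumps in $\mathbb D$. Up to $O(T^{-A-1})$, therefore, $\delta_0$ is at least the deficiency in case (ii) of Lemma A.1, with
$$\lambda(dz,dy)=Ta\mathbf 1_{S_i}(z)\gamma_s(y-z)\,dz\,dy,\qquad\pi(z,y)=y,$$
where $\gamma_s$ is the $N(0,s^2I)$ density.

Let $Q_y:=y+[-s,s]^d$, and let $\operatorname{Var}_{Q_y}$ denote the variance under the uniform law on $Q_y$. Since $\gamma_s(y-z)\gtrsim s^{-d}$ for $z\in Q_y$, we have
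$$\rho\gtrsim T\int_{\{y:\,Q_y\subset S_i\}}\operatorname{Var}_{Q_y}(v_i)\,dy .$$

For the boundary family, consider those $y$ with $|y_1-x_1^0|\le s/2$ for which $\zeta(J(\cdot-x^i))=1$ on $Q_y$. They form a set of volume $\gtrsim sJ^{1-d}$. Each of the values $0$ and $\varepsilon J^{1/2-k}$ is taken by $v_i$ on at least a quarter of $Q_y$. Hence $\rho\gtrsim sJ$ and $\rho\sqrt N\gtrsim\sqrt{T^{p_1}\Delta}$.

For the interior family, $v_i$ is affine with slope $\varepsilon m^{1-k}$ on $Q_y$ for a set of $y$ of volume $\gtrsim m^{-d}$. Hence $\rho\gtrsim Tm^{-d}m^{2-2k}s^2=m^2s^2$ and $\rho\sqrt N\gtrsim T^{p_2}\Delta$. Lemma A.1 now gives (4). ∎

### A.4. *The law of an increment*

We turn to the upper bound. Rescaling the coordinates maps $\Theta$ into a class of the same form, so let $\mathbb D=x^0+[0,1]^d$. Assume that $\Delta$ is below a sufficiently small constant, and put
$$\ell:=\log(1/\Delta),\qquad K:=k+d+3 .$$
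We write $g^*(u):=\int e^{i\langle u,x\rangle}g(dx)$ and $\varphi_\theta:=e^{\Delta\psi}$.

*Added noise.* Choose $C_0$ such that $|\psi(u)|\le C_0(1+|u|^2)$ on $\Theta$. Set
$$\Gamma(u):=e^{C_0\Delta(1+|u|^2)},\qquad U:=\sqrt{\ell/(20C_0\Delta)} .$$
Then $1/|\varphi_\theta|\le\Gamma$, and $\Gamma(u)\lesssim\Delta^{-1/20}$ for $|u|\le U$. Let $\gamma:=N(0,\kappa\Delta I)$ with $\kappa:=320C_0(K+1)$. Then
$$\gamma^*\Gamma^3\lesssim1,\qquad\gamma^*(u)(1+|u|^2)\lesssim\Delta^K\quad(|u|\ge U/2).\tag{A3}$$
Let $Y_j$ be the $j$th increment plus an independent vector with law $\gamma$.

If $f$ is replaced by a smaller density that vanishes for $|x|>z$, each coordinate $Y$ of $Y_1$ satisfies
$$\log Ee^{\pm sY}\le C\Delta(s^2+se^{sz})\qquad(s\ge1).\tag{A4}$$
This follows from Assumption 2.1 and $|e^y-1|\le|y|e^{|y|}$.

*Large jumps.* Put $\eta:=\min_{x\in\mathbb D}|x|_\infty/(2K)$. Fix a smooth $\chi$ with values in $[0,1]$ that equals one for $|x|\le\eta/2$ and zero for $|x|\ge\eta$. Let $G:=(1-\chi)f$. Then $G=f$ on $\mathbb D$ and $\|G\|_1+\|G\|_2\lesssim1$.

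Let $\mu$ be the sub-probability law of $X_\Delta$ on the event that the component with Lévy density $G$ does not jump. Thus $\mu^*=e^{\Delta(\psi-G^*)}$, and $Y_1$ has the law
$$\gamma*\mu+\Delta q_\theta(x)\,dx,\qquad q_\theta:=\gamma*\mu*\sum_{j\ge1}\frac{\Delta^{j-1}}{j!}G^{*j}.$$
We call an observation *exceptional* if it belongs to the component $\gamma*\mu$ and falls into $\mathbb D$. Using (A4) with $z=\eta$ and $s=\ell/(2\eta)$, we get
$$(\gamma*\mu)(\mathbb D)\lesssim\Delta^K .\tag{A5}$$
Note also that $\|q_\theta\|_1\lesssim1$.

*Small jumps.* Now put $z:=\sqrt{\Delta/\ell}$ and $g:=\chi f\mathbf 1_{\{|x|>z\}}$. Then $\|g\|_1,\|g\|_2\le L/z$. Let $\mu_1$ be the part of $\mu$ on which no jump exceeds $z$ in norm. We have
$$\mu=\mu_1+\mu_2,\qquad\mu_2:=\mu_1*\sum_{j\ge1}\Delta^jg^{*j}/j! .$$

By (A4) with $s=1/z$, there is a constant $C_1\ge1$ such that, with
$$w:=C_1\sqrt{\Delta\ell},$$
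the measure $\gamma*\mu_1$ has mass $O(\Delta^K)$ outside $[-w,w]^d$. Let $\nu=\nu_\theta$ be its restriction to $[-w,w]^d$.

Observe that $\Delta/z\asymp\Delta U\asymp w$. The mean and the second moment of $\gamma*\mu_1$ are $O(\Delta)$. By the Cauchy–Schwarz inequality, the same holds for $\nu$. In summary,
$$\|\mu_2\|_2\lesssim w,\qquad0\le1-\nu(\mathbb R^d)\lesssim w,\qquad\Big|\int y\,\nu(dy)\Big|+\int|y|^2\nu(dy)\lesssim\Delta .\tag{A6}$$

Let $\mathbb D^-:=x^0+[w,1-w]^d$. On this set, $\nu*G=\nu*f$ depends only on the values of $f$ in $\mathbb D$. Finally, define the semi-norm
$$\|\phi\|_\diamond:=\sup_{|u|,|v|\le U}\frac{|\phi(u)-\phi(v)|}{\Delta(1+|u-v|)} .$$

**Lemma A.2** (expansion and stability): *Let $\theta,\theta'\in\Theta$.*

(a) *On $\mathbb D^-$ we have $|q_\theta-\nu_\theta*f|\le Cw+\varrho$, where $\|\varrho\|_2\lesssim\Delta^K$.*

(b) *If $\|\varphi_\theta-\varphi_{\theta'}\|_\diamond\le\varepsilon\le\ell^2$, then*
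$$\|q_\theta-q_{\theta'}-\nu_\theta*(f-f')\|_{L^2(\mathbb D^-)}\lesssim w\sqrt\ell\,\varepsilon+\Delta^K .$$

(c) *Let $\hat\varphi$ be the empirical characteristic function of $t/\Delta$ increments, where $1\le t\le\Delta^{-K}$. There is a constant $C_2$ such that*
$$P\big(\|\hat\varphi-\varphi_\theta\|_\diamond>C_2\ell/\sqrt t\big)\lesssim\Delta .$$

*Proof.* (a) For $j\ge2$ we have $\|G^{*j}\|_\infty\le\|G\|_2^2\|G\|_1^{j-2}$. These terms of $q_\theta$ therefore contribute $O(\Delta)$ uniformly. For $j=1$, write
$$\gamma*\mu=\nu+(\gamma*\mu_1-\nu)+\gamma*\mu_2 .\tag{A7}$$
Then use $\|(\gamma*\mu_1-\nu)*G\|_2\lesssim\Delta^K$ and $\|\gamma*\mu_2*G\|_\infty\le\|\mu_2\|_2\|G\|_2\lesssim w$.

(b) Primes refer to $\theta'$. Put $\Psi:=\psi-\psi'$ and $\zeta:=(\varphi-\varphi')/\varphi'$, and let $|u|,|v|\le U$. Comparison with the origin gives $|\varphi-\varphi'|(u)\lesssim w\varepsilon$, so $|\zeta(u)|\le1/2$. By continuity, $\Delta\Psi(u)$ is the principal logarithm of $1+\zeta(u)$. Moreover,
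$$|\varphi'(u)-\varphi'(v)|^2\le2\big(1-\operatorname{Re}\varphi'(u-v)\big)\lesssim\Delta(1+|u-v|)^2 .\tag{A8}$$
It follows that $|\zeta(u)-\zeta(v)|\lesssim(\Delta\varepsilon+w\varepsilon\sqrt\Delta)(1+|u-v|)\Gamma(u)\Gamma(v)$. Hence
$$|\Psi(u)-\Psi(v)|\lesssim\varepsilon\sqrt\ell\,(1+|u-v|)\Gamma(u)\Gamma(v).\tag{A9}$$

Write $\chi=\omega^*$ with a Schwartz function $\omega$. It has integral one, and its first and second moments vanish. By (1) and Fubini's theorem,
$$(G-G')^*(u)=\int\big(\Psi(u)-\Psi(u+v)\big)\omega(v)\,dv .$$
Let $|u|\le U/2$. For $|v|\le\Delta^{-1/2}\le U/2$, use (A9) and $\Gamma(u+v)\lesssim\Gamma(u)^2$. The remaining $v$ contribute $O(\Delta^K)$, since $\Psi$ grows at most quadratically. For $|u|>U/2$, use the second bound in (A3). Treating $\Psi$ itself by (A9) with $v=0$, we arrive at
$$\sup\gamma^*|(G-G')^*|\lesssim\varepsilon\sqrt\ell+\Delta^K,\qquad\Delta\sup\gamma^*|\Psi|\lesssim w\varepsilon\sqrt\ell+\Delta^K .\tag{A10}$$

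With $F(y):=(e^{\Delta y}-1)/\Delta$, we have $q_\theta^*=\gamma^*\mu^*F(G^*)$. Thus
$$\begin{aligned}q_\theta^*-q_{\theta'}^*={}&\gamma^*\mu^*(G-G')^*+\gamma^*\mu^*\big[F(G^*)-F(G'^*)-(G-G')^*\big]\\&+\gamma^*(\mu-\mu')^*F(G'^*).\end{aligned}$$
The last two terms are bounded in modulus by
$$C\Delta\gamma^*\big(|\Psi|+|(G-G')^*|\big)\big(|G^*|+|G'^*|\big).$$
By (A10) and Plancherel's theorem, their $L^2$-norm has the asserted order.

In the first term, insert (A7). The measure $\nu$ gives $\nu*(f-f')$ on $\mathbb D^-$, and $\gamma*\mu_1-\nu$ contributes $O(\Delta^K)$. Finally,
$$\|\gamma*\mu_2*(G-G')\|_2\le\|\mu_2\|_2\sup\gamma^*|(G-G')^*| ,$$
which is bounded as required by (A6) and (A10).

(c) The variable $e^{i\langle u,X_\Delta\rangle}-e^{i\langle v,X_\Delta\rangle}$ is bounded by two. As in (A8), its second absolute moment is $\lesssim\Delta(1+|u-v|)^2$. Take a $\Delta^{K+2}$-net of $\{|u|\le U\}$ with $\Delta^{-O(1)}$ points. By Bernstein's inequality and a union bound, with probability $1-O(\Delta)$,
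$$|(\hat\varphi-\varphi)(u)-(\hat\varphi-\varphi)(v)|\lesssim\Delta\big((1+|u-v|)\sqrt{\ell/t}+\ell/t\big)$$
for all pairs of net points. Since $E|X_\Delta|\lesssim1$, Markov's inequality shows that $\hat\varphi-\varphi$ has Lipschitz constant $O(1/\Delta)$ with probability $1-O(\Delta)$. The discretisation error is then $O(\Delta^{K+1})$, which is at most of order $\Delta/\sqrt t$. ∎

### A.5. *Stretching and the pilot estimator*

From now on we assume, for a sufficiently small constant $c_0$, that
$$\Delta\le c_0,\qquad wT^{1/(2k+d-1)}\le c_0 .\tag{A11}$$
Then $T\le\Delta^{-(k+d)}$. By (A5), the sample contains an exceptional observation with probability $O(\Delta^2)$.

Fix $t\in[1,T]$ and define
$$J:=\lceil t^{1/(2k+d-1)}\rceil+1,\qquad m:=\lceil t^{1/(2k+d)}\rceil+1,$$
$$\alpha:=wJ,\qquad\beta:=w+(\sqrt\Delta\,m)^{\min(k,2)},\qquad B:=\alpha J^{-k}+\beta m^{-k}+\frac{w\ell^{3/2}}{\sqrt t}.$$
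We have $\alpha+\beta\lesssim c_0$ and $\Delta^K\le B$.

*Piecewise polynomials.* Divide $\mathbb D$ into $M^d$ equal cubes. Let $\Pi_M$ be the orthogonal projection onto the piecewise polynomials of degree less than $k$. Let $W$ be a union of such cubes, $0\le j\le k$ and $p\in\{2,\infty\}$. With derivatives taken cubewise,
$$\|\nabla^j(g-\Pi_Mg)\|_{L^2(\mathbb D)}\lesssim M^{j-k}|g|_{\mathcal W^{k,2}(\mathbb D)},\qquad\|\nabla^j\Pi_Mg\|_{L^p(W)}\lesssim M^j\|g\|_{L^p(W)} .\tag{A12}$$
These are the Bramble–Hilbert lemma and the inverse estimate (Brenner and Scott 1994, Sections 4.3 and 4.5).

Let $V$ be the union of the cubes of side $1/J$ that touch $\partial\mathbb D$. We write $\|\cdot\|$ and $\|\cdot\|_V$ for the norms of $L^2(\mathbb D)$ and $L^2(V)$.

*The stretching map.* Define a bijection $\tau:\mathbb D\to\mathbb D^-$ by applying
$$y\mapsto y+w(1-Jy)_+-w\big(1-J(1-y)\big)_+$$
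to each coordinate of $x-x^0$. The *stretched points* are the $\tau^{-1}(Y_j)$ with $Y_j\in\mathbb D^-$. Per unit time, the non-exceptional ones have the intensity
$$R_\theta:=Sq_\theta,\qquad Sg:=(g\circ\tau)\det\nabla\tau .$$
The operator $S$ is positive and has norm at most one, both in $L^2$ and in $L^\infty$.

Outside $V$, the map $\tau$ is the identity. On $V$ we have $|\tau(x)-x|\lesssim w$ and $|\det\nabla\tau-1|\lesssim\alpha$. The maps $\tau_s:=(1-s)\mathrm{id}+s\tau$, $0\le s\le1$, send $V$ injectively into $V$, with Jacobian at least $2^{-d}$. For $g\in\mathcal W^{k,2}(\mathbb D)$ we have, almost everywhere,
$$|Sg-g|\lesssim\mathbf 1_V\Big(\alpha|g|+w\int_0^1|\nabla g|\circ\tau_s\,ds\Big).$$
For $k\ge2$, Taylor's formula and (A6) give, on $\mathbb D^-$,
$$|\nu*g-g|(x)\lesssim w|g(x)|+\Delta|\nabla g(x)|+\int\!\!\int_0^1|y|^2|\nabla^2g(x-sy)|\,ds\,\nu(dy).$$
Combining the two bounds, we obtain
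$$|S(\nu*g)-g|\lesssim\mathbf 1_V\big(\alpha|g|+w\mathcal A(\mathbf 1_V|\nabla g|)\big)+w\mathcal A|g|+\Delta\mathcal A|\nabla g|+\Delta\mathcal A|\nabla^2g| .\tag{A13}$$
Each $\mathcal A$ denotes some positive linear operator with norm $O(1)$ on both $L^2(\mathbb D)$ and $L^\infty(\mathbb D)$. For $k=1$, a first-order expansion gives (A13) with $\sqrt\Delta\,\mathcal A|\nabla g|$ in place of the last two terms.

In (A13), bound $|\nabla^jg|$ by $|\nabla^j\Pi_Mg|+|\nabla^j(g-\Pi_Mg)|$ for $j\ge1$. Take $M=J$ inside the bracket and $M=m$ elsewhere. With $g=f$ and $p=\infty$ in (A12), Lemma A.2(a) yields
$$|R_\theta-f|\lesssim\alpha\mathbf 1_V+\beta+\varrho_\theta,\qquad\|\varrho_\theta\|\lesssim B .\tag{A14}$$
With $g=h:=f-f'$ and $p=2$, Lemma A.2(b) yields
$$\|R_\theta-R_{\theta'}-h\|\lesssim\alpha\|h\|_V+\beta\|h\|+B\qquad\text{if }\ \|\varphi_\theta-\varphi_{\theta'}\|_\diamond\le3C_2\ell/\sqrt t .\tag{A15}$$

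**Lemma A.3** (pilot estimator): *Assume (A11). From $t/\Delta$ increments one can construct a randomised estimator $\hat\theta=(\hat b,\hat\Sigma,\hat f)$, taking countably many values in $\Theta$, with the following property. For every $\theta\in\Theta$ there is a random variable $Z\ge1$ with $EZ\lesssim1$ such that, with probability $1-O(\Delta)$, the error $h:=f-\hat f$ satisfies*
$$\|R_\theta-R_{\hat\theta}-h\|+\alpha\|h\|_V+\beta\|h\|\lesssim ZB,\qquad\|h\|\lesssim Zm^{-k}.\tag{A16}$$

*Proof.* Let $(e_i)$ be an orthonormal basis of the range of $\Pi_M$, with each $e_i$ supported in one cube. Then $\sum_ie_i^2\lesssim M^d$. Put $\hat R_M:=t^{-1}\sum_i\sum_xe_i(x)e_i$, where $x$ runs through the stretched points. For $\vartheta\in\Theta$, define the contrast
$$\xi(\vartheta):=J^k\|\hat R_J-\Pi_JR_\vartheta\|_V+m^k\|\hat R_m-\Pi_mR_\vartheta\| .$$

Fix a sequence in $\Theta$ whose pairs $(R_\vartheta,\varphi_\vartheta)$ are dense among all such pairs in the separable space $L^2(\mathbb D)\times C(\{|u|\le U\})$. Consider its members with $\|\hat\varphi-\varphi_\vartheta\|_\diamond<2C_2\ell/\sqrt t$. Let $\hat\theta$ be the first of them whose contrast is within one of their infimum. If there is none, take the first member of the sequence.

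Let $Z-1$ be the value of $\xi(\theta)$ computed without the exceptional observations. The projection estimators are then unbiased. By Lemma A.2(a), $\int_VR_\theta\lesssim1/J$ and $\int_{\mathbb D}R_\theta\lesssim1$. The two integrated variances are therefore at most of order $J^{d-1}/t\asymp J^{-2k}$ and $m^d/t\asymp m^{-2k}$. Thus $EZ\lesssim1$.

With probability $1-O(\Delta)$, no observation is exceptional and $\|\hat\varphi-\varphi_\theta\|_\diamond\le C_2\ell/\sqrt t$. On this event, density gives $\xi(\hat\theta)\le\xi(\theta)+1=Z$. Hence
$$\|\Pi_J(R_\theta-R_{\hat\theta})\|_V\le2ZJ^{-k},\qquad\|\Pi_m(R_\theta-R_{\hat\theta})\|\le2Zm^{-k}.$$
Put $D:=\|R_\theta-R_{\hat\theta}-h\|<\infty$. By (A12) with $j=0$,
$$\|h\|_V\lesssim ZJ^{-k}+D,\qquad\|h\|\lesssim Zm^{-k}+D .$$
Now (A15) applies and gives $D\lesssim ZB+(\alpha+\beta)D$. For small $c_0$ the last term can be absorbed, so $D\lesssim ZB$. Since $B\lesssim m^{-k}$, (A16) follows. ∎

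### A.6. *Proof of the upper bound in Theorem 3.1*

As $\delta\le1$, we may assume that $r(T,\Delta)$ is below a small constant. Then (A11) holds, because $\ell\le A\log T$ and $p_1\ge2/(2k+d-1)$.

We use two standard bounds:
$$\|\operatorname{Bin}(n,p)-\operatorname{Poisson}(np)\|_{TV}\le p,\qquad\|\operatorname{Poi}(g)-\operatorname{Poi}(g')\|_{TV}\le\|\sqrt g-\sqrt{g'}\| .\tag{A17}$$
The first is contained in Barbour and Hall (1984). The second holds because the Hellinger affinity equals $\exp(-\|\sqrt g-\sqrt{g'}\|^2/2)$.

*One step.* Consider $j$ increments with $2\le j\Delta\le T$. Put $t:=\lceil j/2\rceil\Delta$ and $t':=j\Delta-t\le t$. Compute $\hat\theta$ from the first $t/\Delta$ increments, and form the stretched points of the others with the same map $\tau$.

The number of non-exceptional stretched points is binomial with success probability $O(\Delta)$. Given their number, they are i.i.d. with density proportional to $R_\theta$. By (A17), at a cost $O(\Delta)$ in total variation, we may treat the stretched points as a $\operatorname{Poi}(t'R_\theta)$ process independent of the pilot sample.

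Keep a point $x$ with probability $\pi(x):=\min\{1,\hat f(x)/R_{\hat\theta}(x)\}$. Then add an independent Poisson process with intensity $t'(\hat f-R_{\hat\theta})_+$. Given the pilot sample and $\hat\theta$, the output has the law $\operatorname{Poi}(t'\tilde f)$, where
$$\tilde f=\pi R_\theta+(\hat f-R_{\hat\theta})_+=\hat f+\pi(R_\theta-R_{\hat\theta}).$$
With $h=f-\hat f$, this means
$$\tilde f-f=\pi(R_\theta-R_{\hat\theta}-h)-(1-\pi)h .$$

On $\mathbb D$ we have $1-\pi\le|R_{\hat\theta}-\hat f|/a_0$ and $|h|\le a_1$. Applying (A14) to $\hat\theta$ therefore gives
$$\|(1-\pi)h\|\lesssim\alpha\|h\|_V+\beta\|h\|+B .$$
By Lemma A.3, $\|\tilde f-f\|\lesssim ZB$ with probability $1-O(\Delta)$. Using (A17) and $f\ge a_0$, we conclude that the joint law of the pilot increments and the output is within $C(\Delta+\sqrt t\,B)$ of
$$P_\theta^{\otimes t/\Delta}\otimes\operatorname{Poi}(t'f).$$

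Now apply a nearly optimal kernel for the horizon $t$ to the pilot increments, with fresh randomisation. Superposing the two outputs proves
$$\delta(j\Delta,\Delta)\le\delta(t,\Delta)+C(\Delta+\sqrt t\,B).\tag{A18}$$
By the choice of $J$ and $m$,
$$\sqrt t\,B\lesssim wJ^{(d+1)/2}+\beta m^{d/2}+w\ell^{3/2}\lesssim wt^{p_1/2}+\Delta t^{p_2}+w\ell^{3/2}.$$
For $k=1$ we have used $\sqrt\Delta\,m^{1+d/2}\asymp\sqrt{\Delta t}$ and $p_1=1$.

*The last block.* If $j\Delta<2$, use the map $\tau$ for $t=1$ and output the stretched points without correction. Then (A14) and (A17) give
$$\delta(j\Delta,\Delta)\lesssim\Delta+\|R_\theta-f\|\lesssim w\ell^{3/2}.$$

*Summation.* Each application of (A18) multiplies the horizon by at most $2/3$. There are $O(\ell)$ steps, and the powers of $t$ are dominated by geometric series. Therefore
$$\delta(T,\Delta)\lesssim wT^{p_1/2}+\Delta T^{p_2}+w\ell^{5/2}\lesssim r(T,\Delta),$$
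where the last step uses $\ell\le A\log T$. ∎

### A.7. *Proofs of Corollaries 3.2 and 3.4 and of Remark 1*

Along the indices with $\Delta_n\ge T_n^{-2}$, Theorem 3.1 shows that $\delta\to0$ if, and only if, $r\to0$.

Along the other indices, $r\to0$, and we show that $\delta\to0$ as well. Merge consecutive increments to obtain a mesh $\Delta'\in[T_n^{-2},2T_n^{-2}]$, and discard an incomplete last group. The new horizon satisfies $T_n-\Delta'<T'\le T_n$. A jump in $\mathbb D$ occurs during the discarded time with probability $O(\Delta')$. Hence
$$\delta(T_n,\Delta_n)\le\delta(T',\Delta')+C\Delta'\to0$$
by Theorem 3.1 with $A=3$.

Parts (a) and (b) of Corollary 3.2 now follow from the comparison of $p_1$ and $p_2$ in Section 3.1. Part (c) follows from (A2), since $J^{d-1}\to\infty$ for $d\ge2$.

In Corollary 3.4, the case $p>p_*$ follows from $\delta_0\le\delta$ and (3). The case $p\le p_*$ follows from (4).

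Under the conditions of Remark 1, (A11) holds eventually. The claim is then the second bound in (A16) with $t=T_n$. ∎
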